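# The Least Timing Leakage of Work-Conserving Schedulers Under Sybil Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client of a shared server can infer when another client submits jobs by watching his own delays. We ask how much the best work-conserving scheduler leaks when this attacker holds $k$ identities. Time is slotted, jobs have unit size, the user's arrivals are Bernoulli with rate $\lambda\le 1/4$, and the attacker must keep the total load below one. Leakage is long-run mutual information. Against one identity, the leakage per user job can be made to vanish as $\lambda\to0$. Against $k\ge2$ identities, the optimum is $\Theta(\ln\kappa)$ nats per job, where $\kappa=\min\{k,1/\lambda\}$. For large $\kappa$ it equals
$$\ln\min\Big\{\frac{k}{\sqrt{\ln\kappa}},\ \frac1{\lambda\ln\kappa}\Big\}+O(\ln\ln\ln\kappa).$$
The lower bound covers randomized schedulers and uses an attack without feedback. The upper bound covers adaptive attacks and uses a deterministic scheduler that knows $\lambda$. In particular, as $\lambda\to0$, an attacker with $\lambda^{-\alpha}$ identities extracts a fraction $\min\{\alpha,1\}$ of the user's entropy from the best scheduler.

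## I. Introduction

A job that waits in a shared queue tells its owner that someone else is being served. A server can suppress this timing side channel by reserving slots and leaving the unused ones idle. A work-conserving (WC) server never idles while a job waits, so its only defense is the order of service.

Gong and Kiyavash [1] measured this channel by mutual information, for one Bernoulli user and one attacker. They showed that longest-queue-first, first-come-first-serve and round robin reveal essentially the whole arrival pattern of a low-rate user. They also stated that every deterministic work-conserving (det-WC) scheduler reveals at least half of it, and they left randomized service open. The argument for one half rests on the scheduler's not knowing which client is the attacker.

A scheduler with memory can find out. A client who behaves unlike a regular user can be given top priority, after which his delays tell him nothing. A lone attacker therefore has to imitate the user, and at low rates the two streams seldom meet.

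This defense is weaker when the attacker opens several accounts or flows, which is known as a Sybil attack [2]. He can then congest the server under one name and imitate the user under the others. This leads to the question: *How much information do $k$ identities buy against the best work-conserving scheduler?*

We study it in the model of [1] with $k$ attacker identities and $\lambda\le1/4$. The contributions are as follows.

- A simple det-WC scheduler, which need not know $\lambda$, leaks at most $1+\ln(k+1)$ nats per user job. For fixed $k$ this is a vanishing fraction of the user's entropy as $\lambda\to0$. The bound of one half in [1] therefore fails for schedulers with memory.
- A second identity changes the order of the leakage. Against one identity, $O(\lambda\ln(1/\lambda))$ nats per job is achievable. Two identities extract at least $1/50$ nat per job from every WC scheduler.
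- Our main result gives the optimum per job to second order when $k$ and $1/\lambda$ are large. It is $\ln k-(\frac12+o(1))\ln\ln k$ until $k$ reaches $1/(\lambda\sqrt{\ln(1/\lambda)})$. Beyond that point it is $\ln(1/\lambda)-(1+o(1))\ln\ln(1/\lambda)$, however large $k$ is. Randomized service improves neither term.

## II. Related Work

The closest work is [1]. Kadloor and Kiyavash [3] studied two-user WC schedulers under an estimation-error metric, allowing arbitrarily small attack jobs. Kadloor, Kiyavash and Venkitasubramaniam [4] studied accumulate-and-serve, which batches arrivals at the cost of idling, and its equivocation was bounded in [5]. Our main scheduler borrows this batching but never idles. Beams, Kannan and Angel [6] give isolation to clients who opt in. Deliberate signaling through queues is treated in [7], [8]. We know of no earlier result on the optimal leakage of WC schedulers as a function of the number of attacker identities.

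Several ideas below have precedents in other settings. Flooding is a classical attack on anonymity mixes [9], and imitating legitimate accounts is used to evade detection in a cache side channel in [10]. Making the user interchangeable with decoys is in the spirit of symmetrization for arbitrarily varying channels [11]. That short delays reveal arrival times goes back to Gallager [12]. Identifying a player who departs from a prescribed random strategy is the subject of [13]. Our audit uses a chain of indistinguishable histories, as in Rubinstein's electronic mail game [14].

## III. Problem Formulation

Logarithms are natural, $H(\lambda)$ is the binary entropy, and $X^n=(X_1,\dots,X_n)$. Throughout, $0<\lambda\le1/4$ and $\rho=\lambda/(1-\lambda)$. Constants implied by $O(\cdot)$ are absolute.

### A. System Model

The server has $k+1$ *ports*, one for each identity, and starts empty. In each slot, every port receives at most one unit job. The scheduler then serves the oldest job of one nonempty port, if there is one. A job is *present* from its arrival slot through its service slot, and the number of these slots is its *sojourn*.

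The scheduler may use $\lambda$, $k$, all arrivals so far and private randomness. It is det-WC if it uses no randomness. It is not told which port belongs to the user.

The user's arrival indicators $X_1,X_2,\dots$ are i.i.d. Bernoulli$(\lambda)$. The attacker holds the other $k$ ports and knows the scheduling rule. His *view* $V^n$ lists the arrivals and services at his ports in slots $1,\dots,n$. His arrivals in slot $t$ are a function of $V^{t-1}$ and an independent random seed $S$. An attack is *admissible* if its total arrival rate converges almost surely to a limit below $1-\lambda$. For $k=1$ this is the model of [1].

### B. Information Leakage Metric

**Definition 1.** The leakage of a scheduler $\sigma$ is
$$\mathcal L_\sigma(\lambda,k)=\sup\ \limsup_{n\to\infty}\frac{I(X^n;V^n)}{n},$$
where the supremum is over the user's port and all admissible attacks. Its infima over WC and det-WC schedulers are $\mathcal L^*$ and $\mathcal L^*_{\rm det}$. The leakage per job is $\mathcal L/\lambda$, and the leakage ratio is $\mathcal L/H(\lambda)$.

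The observation in [1] also includes the later departures of attack jobs still waiting at time $n$. This does not change the rate. If the total number of arrivals satisfies $A(n)/n\to r<1$, then the number of idle slots up to $n$ is $\max_{0\le s\le n}(s-A(s))=(1-r)n+o(n)$. So for each $\eta>0$, all those jobs leave within $\eta n$ further slots with probability $1-o(1)$. Their departures add at most $\eta n\ln(k+1)+o(n)$ to the mutual information.

Our upper bounds use descriptions. Suppose $V^n$ can be recovered from $S$ and a random object $D$. Give the possible values of $D$ weights summing to at most one, and call $\ln(1/\text{weight})$ the *length*. Then
$$I(X^n;V^n)\le H(V^n\mid S)\le H(D)\le\mathbb E[\text{length of }D].\tag{1}$$

## IV. Information Leakage Against Several Identities

Put
$$\kappa=\min\{k,1/\lambda\},\qquad L=\ln\kappa,\qquad \Gamma=\min\Big\{\frac k{\sqrt L},\ \frac1{\lambda L}\Big\}.$$
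"Large $\kappa$" means that $\kappa$ exceeds an absolute constant. For large $\kappa$ we have $\Gamma\ge\kappa/L$.

**Theorem 4.1.** *There is an absolute $c>0$ such that, for all $k\ge2$ and $\lambda\le1/4$,*
$$c\lambda\ln\kappa\le\mathcal L^*\le\mathcal L^*_{\rm det}\le\lambda\big(1+\ln(\kappa+1)\big).$$
*For large $\kappa$,*
$$\ln\Gamma-\ln\ln\ln\kappa-O(1)\ \le\ \frac{\mathcal L^*}\lambda\ \le\ \frac{\mathcal L^*_{\rm det}}\lambda\ \le\ \ln\Gamma+4\ln\ln\ln\kappa+O(1).$$

The upper bounds follow from Theorems 4.3 and 4.5 and from $H(\lambda)\le\lambda(1+\ln(1/\lambda))$. The lower bounds follow from Theorems 4.9 and 4.11.

Since $H(\lambda)=\lambda\ln(1/\lambda)+O(\lambda)$, we obtain the following.

**Corollary 4.2.** *Fix $\alpha>0$ and let $k=\lceil\lambda^{-\alpha}\rceil$. As $\lambda\to0$, the optimal leakage ratio tends to $\min\{\alpha,1\}$, with or without randomization.*

The factor $\sqrt{\ln k}$ has an informal explanation. A backlog of $w$ jobs lets the scheduler blur each arrival among $w$ others, which saves about $\ln w$ nats per job. Each time the queue empties, one job passes unseen, which saves about $\ln k$ nats. The attacker thus wants a backlog that is small but rarely zero. If he steers it by feedback, he gives his decoys away. Without feedback it moves like a random walk, and he cannot hold it near $w$ for much more than $w^2$ jobs without emptying it. His loss per job is about $\ln w+(\ln k)/w^2$, which is least for $w$ of order $\sqrt{\ln k}$.

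### A. Most-Served-First

The most-served-first (MSF) scheduler serves the nonempty port that has received the most service so far, breaking ties by port number.

**Theorem 4.3.** *For every $k\ge1$, $\ \mathcal L_{\rm MSF}(\lambda,k)\le\lambda(1+\ln(k+1))$.*

*Proof.* Let $M=X_1+\dots+X_n$. Whenever the attacker has a job present, he knows which of his nonempty ports MSF prefers. If that port has been served more than $M$ times, it is served again. Otherwise, record 0 if it is served and 1 if the user is served.

The record has at most $M$ ones and at most $k(M+1)$ zeros. Pad it at the end to exactly these numbers. The seed, $M$ and the record determine $V^n$. Give the pair ($M$, record) the weight
$$\frac1{n+1}\Big(\frac1{k+1}\Big)^M\Big(\frac k{k+1}\Big)^{k(M+1)}.$$
Its length is at most $\ln(n+1)+M\ln(k+1)+M+1$. Now apply (1). ∎

At $k=1$ the leakage ratio of MSF tends to zero with $\lambda$. Hence the low-rate bound of one half drawn from [1, Theorem 4.7] does not hold for the whole det-WC class. Its proof assumes that the user has priority in at least half of the slots. This can fail when priority depends on the history.

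### B. Last-Sender-First

For comparison with Theorem 4.9, we record that a single identity can be held to much less. The last-sender-first (LSF) scheduler keeps a pointer to one of two ports. When exactly one port receives a job, the pointer moves to that port before service. The indicated port has priority.

**Theorem 4.4.** $\mathcal L_{\rm LSF}(\lambda,1)\le H(2\rho^2)=O(\lambda^2\ln(1/\lambda))$.

*Proof.* Call a slot *blocked* if the attacker has a job present and is not served. Define two types of slot.

- Type I: the attacker sends a job, and the previous slot ended with the pointer at the user.
- Type II: he sends nothing, still has a job, and was served in the previous slot.

The type of slot $t$ is independent of $X_t$. So for each type, the expected number of slots with $X_t=1$ is $\rho$ times the expected number with $X_t=0$.

A type I slot with $X_t=0$ moves the pointer to the attacker, and moving it back takes a user arrival. Up to time $n$, the expected number of type I slots with $X_t=1$ is therefore at most $\rho(1+\lambda n)$. Only these slots increase the attacker's backlog. Every type II slot with $X_t=0$ decreases it. Hence the expected number of type II slots with $X_t=1$ is at most $\rho^2(1+\lambda n)$.

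Each maximal run of blocked slots starts in a slot of one of the two types with $X_t=1$. The runs thus have expected rate at most $\lambda\rho(1+\rho)=\rho^2$. The slots in which the blocked status changes have expected density at most $2\rho^2<1/2$ in the limit. Together with the seed they determine the view. Subadditivity and concavity of entropy finish the proof. ∎

### C. Audited Accumulate-and-Serve

This scheduler divides time into *rounds* of $N$ slots, and rounds into *windows* of $T$ slots. It keeps a set $\mathcal C$ of *candidates*, the ports that may still be the user's. Initially all ports are candidates. The other ports are called *struck*, and $\mathcal C$ changes only between rounds.

**Service order.** In each round, the *pivot slot* is the first slot, if any, in which exactly one candidate receives a job. That candidate is the *pivot*. In each window the candidates are ranked cyclically by port number. The ranking starts at the pivot if the pivot slot lies in an earlier window of the round. Otherwise it starts at the lowest-numbered candidate.

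The scheduler serves the first present job in the following order.

1. Jobs of earlier rounds precede jobs of later rounds.
2. Within a round, jobs of struck ports come first, by arrival slot and then by port.
3. Jobs of candidates follow, by window, then by rank, then by arrival slot.

**Audit.** A slot is *open* if no job of a struck port or of an earlier round is present. The *transcript* of a round is $(g,x)$, where $g\in\{0,1\}^N$ marks the open slots and $x\in\{0,1\}^{\mathcal C\times N}$ lists the candidates' arrivals. For $x\ne0$, let $o(x)$ be the port of the last job of $x$ in the service order, and let $x^-$ be $x$ without that job.

A *stage* is a maximal sequence of rounds with the same $\mathcal C$. Let $n_r(g,x)$ count the occurrences of $(g,x)$ in the first $r$ rounds of the current stage. After the $r$th round, port $i$ is struck if some $(g,x)$ with $o(x)=i$ satisfies
$$\big|(1-\lambda)\,n_r(g,x)-\lambda\,n_r(g,x^-)\big|>\theta r^{2/3}.\tag{2}$$

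**Parameters.** Put $\ell=\ln L$, $T=\lfloor1/(\lambda\Gamma\ell^4)\rfloor$ and $\delta=\lambda T$. For large $\kappa$ we have $1/(\lambda\Gamma\ell^4)\ge L/\ell^4\ge1$, so
$$\Gamma\ell^4\le1/\delta\le2\Gamma\ell^4,\qquad\ln(1/\delta)\ge L/2.\tag{3}$$

**Theorem 4.5.** *For large $\kappa$ there are $N$ and $\theta$, depending on $\lambda$ and $k$, for which this det-WC scheduler has leakage at most $\lambda(\ln\Gamma+4\ln\ln\ln\kappa+O(1))$.*

We need three lemmas. The first shows that passing the audit forces the open slots to be empirically independent of all the candidates' arrivals. Let $\pi$ be the law under which the entries of $x$ are i.i.d. Bernoulli$(\lambda)$, and let $n_r(g)=\sum_xn_r(g,x)$.

**Lemma 4.6.**

*(a) For fixed $N$, the probability that the user is ever struck tends to zero as $\theta\to\infty$, uniformly over attacks.*

*(b) In a stage that never ends, $n_r(g,x)=n_r(g)\pi(x)+o(r)$ for all $(g,x)$.*

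*Proof.* (a) Let the user hold port $i\in\mathcal C$, and fix $(g,x)$ with $o(x)=i$. Passing from $x$ to $x^-$ can change the ranks only in windows after the last nonempty one. The other jobs therefore keep their order. The removed job follows all of them, so it delays none of them. Thus, for fixed leftover jobs and fixed arrivals at struck ports, the attacker's services in the round are the same under $x$ and $x^-$. So are the open slots.

Condition on $S$ and on the history before the round. The attacker's arrivals are then a function of the user's row of arrivals. By the preceding paragraph and induction on the slot, the row $x_i$ produces the transcript $(g,x)$ if and only if the row $x_i^-$ produces $(g,x^-)$. The probabilities of these two rows are in the ratio $\lambda:(1-\lambda)$.

The expression inside the absolute value in (2), stopped at the end of the stage, is therefore a martingale with increments bounded by one. There are at most $k+1$ stages with $i\in\mathcal C$, each with at most $2^{(k+2)N}$ possible transcripts. By Azuma's inequality, the user is struck with probability at most
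$$(k+1)\,2^{(k+2)N}\sum_{r\ge1}2e^{-\theta^2r^{1/3}/2},$$
which tends to zero as $\theta\to\infty$.

(b) In such a stage (2) never holds. So $n_r(g,x)=\rho\,n_r(g,x^-)+o(r)$ for every $x\ne0$. Removing the $|x|$ jobs one at a time gives $n_r(g,x)=\rho^{|x|}n_r(g,0)+o(r)$. Since $\pi(x)$ is proportional to $\rho^{|x|}$, summing over $x$ proves the claim. ∎

Within a round, call a candidate's job *lone* if it arrives and is served in this round, and is the only job present when served. We use the following functions of $(g,x)$:

- $\Lambda_i$ is the number of lone jobs of port $i$;
- $z_{ij}$ is the number of jobs that port $i$ receives in window $j$, and $z_j=\sum_{i\in\mathcal C}z_{ij}$;
- $W_t$ is the number of this round's candidate jobs still waiting after its $t$th slot.

Put $h=(k+1)\ln2+\ln((k+1)N+1)$.

**Lemma 4.7.** *The view can be described round by round, in the sense of (1), as follows. A round in which the user is struck has length at most $h+N\ln2$. A round in which the user's port $i$ is a candidate has length at most*
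$$c_i(g,x)=h+4\lambda N+(|x_i|-\Lambda_i)\ln\frac1\delta+2\sum_jz_{ij}\ln(z_j+1)\,\mathbf 1\{W_{jT}\le z_j\}.$$

*Proof.* Each round starts with a header of length $h$ giving $\mathcal C$, the pivot slot and the pivot. If the user is struck, we list his arrivals in full. Otherwise we give the following for each window $j$.

- The number $p$ of the user's jobs of this window that are not lone and are still waiting at its end.
- The number $e$ of *contested* slots in which the user is served, and their indices among the contested slots of the window. A slot is contested if the attacker has a job present and no job of a struck port or an earlier window is present.

The decoder runs the attacker from his seed. It tracks the attacker's jobs, the user's jobs from rounds in which the user is struck, and the jobs counted by $p$ from the end of their window onward. In each slot there are three cases.

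If a tracked job of a struck port or an earlier window is present, the first such job is served. Indeed, every untracked job of an earlier window is lone and cannot be served now. If no such job is present but the attacker has a job, the slot is contested, for the same reason. The indices then say whether the user or the attacker's first job is served. In the remaining case no tracked job is present. The decoder therefore recovers the view.

Give $(p,e)$ the weight $(1-\delta)^2\delta^{p+e}$. As $\delta\le1/2$, its length is at most $4\delta+(p+e)\ln(1/\delta)$. The sum of $p+e$ over the $N/T$ windows is at most $|x_i|-\Lambda_i$.

Give an index $u$ the weight $1/(u(u+1))$. Every contested slot serves a candidate job of window $j$. So $u\le z_j$, and the length of $u$ is at most $2\ln(z_j+1)$. Finally, $e\le z_{ij}$. If $e>0$, all jobs of earlier windows have left by the end of window $j$, so $W_{jT}\le z_j$. ∎

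The last sum in $c_i$ is the price of serving a batch before it is complete. The next lemma shows that lone jobs pay for it, whatever the pattern of open slots.

**Lemma 4.8.** *Let $\kappa$ be large, $|\mathcal C|\le2\kappa$ and $i\in\mathcal C$. For every fixed $g$,*
$$\sum_x\pi(x)\,c_i(g,x)\le\lambda N\big(\ln(1/\delta)+O(1)\big)+h+K,$$
*where $K$ depends only on $\lambda$ and $k$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 4.5.* Fix an admissible attack. Since $\mathcal C$ only shrinks, some stage never ends. Suppose the user is never struck. By Lemma 4.6(b), every candidate of the last stage has arrival rate $\lambda$. Admissibility gives $(|\mathcal C|-1)\lambda<1-\lambda$ almost surely. Hence $|\mathcal C|\le\min\{k+1,1/\lambda\}\le2\kappa$.

By Lemmas 4.6(b), 4.7 and 4.8, the description length per slot then has upper limit at most
$$\lambda\big(\ln(1/\delta)+O(1)\big)+(h+K)/N.$$
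If the user is struck, the upper limit is at most $\ln2+h/N$.

Choose a multiple $N$ of $T$ with $(h+K)/N\le\lambda$. Then choose $\theta$ so that the user is struck with probability at most $\lambda$. The length of a round is bounded, so the reverse Fatou lemma and (1) bound the leakage by $\lambda(\ln(1/\delta)+O(1))$. Now use (3). ∎

### D. All Work-Conserving Schedulers

Both lower bounds use attacks of the same form. One port, the *flooder*, sends a job in every slot outside a fixed periodic set of *gaps*. Another $m-1$ ports send independent Bernoulli$(\lambda)$ streams, and the rest are silent. These $m-1$ decoys and the user form the *crowd*. The attack needs $m\le k$.

Fix the flooder's port and the $m$ crowd ports. The joint law of arrivals and services does not depend on which crowd port is the user's. So it suffices to bound the average information over these $m$ choices.

A service is *exposed* if another port has a job present in that slot. The attacker sees exactly when the user's exposed services occur: he has a job present and none of his jobs is served.

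**Theorem 4.9.** *For $k\ge2$, every WC scheduler, randomized or not, has leakage at least $\lambda/50$.*

*Proof.* Take $m=2$ and period $P=\lfloor1/(4\lambda)\rfloor$, so that $1/8\le\lambda P\le1/4$. The only gap is the last slot of each period. The attacker's rate is $\lambda+1-1/P<1-\lambda$.

The first $r$ periods contain at least $r(1-2\lambda P)\ge r/2$ idle slots in expectation. Only gaps can be idle. In the long run, therefore, at least half of the periods begin with an empty system in expectation.

Let $X_{(j)}$ denote the user's arrivals in period $j$. Let $E_j$ be the event that this period begins empty and contains an exposed service of the user. Then $E_j$ is determined by the view and $X_{(1)},\dots,X_{(j-1)}$. It implies $X_{(j)}\ne0$, an event of probability at most $1/4$. On $E_j$, the posterior law of $X_{(j)}$ thus has divergence at least $\ln4$ from its prior. For $n=rP$, independence of the periods gives
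$$I(X^n;V^n)=\sum_{j\le r}I\big(X_{(j)};V^n,X_{(1)},\dots,X_{(j-1)}\big)\ge\ln4\sum_{j\le r}\mathbb P(E_j).$$

Suppose a period begins empty. With probability at least $(\frac34\lambda P)^2$, each crowd port receives exactly one job in it. All $P$ slots are then busy, and the flooder has only $P-1$ jobs, so a crowd job is served. This service is exposed. Before the last slot the flooder has a job present, and in the last slot two jobs are present.

Averaging over the two ports, the leakage is at least
$$\frac1P\cdot\frac12\cdot\frac12\cdot\frac9{16}(\lambda P)^2\ln4\ \ge\ \frac{9\ln4}{512}\lambda\ >\ \frac\lambda{50}.\qquad∎$$

For large crowds we use the following relation between exposure and delay. Let $Y_n$ count the user's exposed services up to slot $n$, and let $Q_t$ count his jobs present in slot $t$.

**Lemma 4.10.** *For every WC scheduler, every attack and every $\beta>0$,*
$$I(X^n;V^n)\ge\mathbb E[Y_n]\ln\frac\beta\lambda-\beta\sum_{t\le n}\mathbb E[Q_t]-\lambda n.$$

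*Proof.* Given $V^n$, the sequence $X^n$ is determined by the sojourns $s_1,\dots,s_{Y_n}\ge1$ of the exposed jobs and the set $U$ of arrival slots of the other jobs. The weights
$$e^{-\lambda n}\lambda^{|U|}\prod_j\beta e^{-\beta s_j}$$
sum to at most one. Also $\sum_js_j\le\sum_{t\le n}Q_t$. Hence
$$H(X^n\mid V^n)\le\lambda n+(\lambda n-\mathbb EY_n)\ln\frac1\lambda+\mathbb EY_n\ln\frac1\beta+\beta\sum_{t\le n}\mathbb EQ_t.$$
Subtract this from $H(X^n)\ge\lambda n\ln(1/\lambda)$. ∎

**Theorem 4.11.** *For large $\kappa$, every WC scheduler, randomized or not, has leakage at least $\lambda(\ln\Gamma-\ln\ln\ln\kappa-O(1))$.*

*Proof.* Put
$$w=\big\lceil\sqrt{2L\ln L}\,\big\rceil,\qquad m=\min\Big\{k,\Big\lfloor\frac1{\lambda w}\Big\rfloor\Big\},\qquad a=m\lambda,$$
$$P_0=\lfloor L/a\rfloor,\qquad P=P_0+4w.$$
Then $\kappa/(2w)\le m\le\kappa$, $\ aw\le1$ and $L\le aP\le L+4$.

The flooder has period $P$. For $t\le P_0$, the first $t$ slots of a period contain $G(t)=\lfloor(at-w)_+\rfloor$ gaps. The last $4w$ slots are all gaps. The attack thus builds a backlog of about $w$, holds it for about $L$ crowd jobs, and then lets it drain.

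Appendix B shows that this attack is admissible and that, under every WC scheduler:

- (i) the expected number of jobs present in any slot is at most $9w$;
- (ii) if $P$ divides $n$, the expected number of unexposed crowd services up to slot $n$ is at most $16n/P$.

The expected number of exposed crowd services is then at least $an(1-16/L)-9w$.

Apply Lemma 4.10 with $\beta=a/(9w)$, and sum over the $m$ choices of the user's port. Since $0\le\ln(\beta/\lambda)=\ln(m/(9w))\le L$, the sum of the mutual informations is at least
$$an\Big(\ln\frac m{9w}-18\Big)-9wL.$$
Dividing by $mn$ shows that the leakage is at least $\lambda(\ln(m/(9w))-18)$. Finally, $w^2\le4L\ln L$ gives
$$\frac mw\ge\min\Big\{\frac kw,\ \frac1{2\lambda w^2}\Big\}\ge\frac\Gamma{8\ln L}.\qquad∎$$

## V. Conclusion

For a low-rate Bernoulli user, the unavoidable leakage of work-conserving service is governed by the number of identities the attacker holds. One identity can be held to a vanishing amount per job, and two obtain a constant. Learning half of the arrival pattern from the best scheduler takes $\lambda^{-1/2+o(1)}$ identities.

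The audited scheduler establishes a limit and is not meant for deployment. It knows $\lambda$, keeps very large tables, and is analyzed only for large $\kappa$. MSF is simple and already attains the leading term $\ln\kappa$. Neither shields the user from the delay caused by a flood. The term of order $\ln\ln\ln\kappa$ and the exact constant for two identities remain open.

## Appendix

### A. Proof of Lemma 4.8

Fix $g$ and draw $x$ from $\pi$. Put $m=|\mathcal C|$, $a=m\lambda$ and $B=aT=m\delta$, so that $z_j$ is binomial with mean $B$. Let $\Lambda=\sum_i\Lambda_i$, and let $\Lambda(s,t]$ count the lone jobs served in slots $s+1,\dots,t$. The quantities $K_1,K_2,K_3$ below depend only on $\lambda$ and $k$.

**Step 1: the ports share costs and savings equally.** Condition on the number of candidate arrivals in each slot. These numbers determine the process $W$, the pivot slot and the slots in which lone jobs are served. They also determine the window of the candidate job served in each open slot. The sets of ports receiving jobs in different slots are independent and uniform, given their sizes. In particular, $z_{ij}$ has conditional mean $z_j/m$.

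Consider a lone service of a job whose window $j$ comes after that of the pivot slot. The job's rank is determined by the arrivals of window $j$, listed by rank. This list is independent of the pivot, which is uniform on $\mathcal C$. So the job's port is uniform on $\mathcal C$.

The other lone jobs arrive no later than the window of the pivot slot, or in a round without a pivot. Each slot has exactly one candidate arrival with probability $q=m\lambda(1-\lambda)^{m-1}>0$. Their expected number is therefore at most $m(T+1/q)$. Hence $\mathbb E\Lambda_i\ge\mathbb E\Lambda/m-K_1$, and
$$\mathbb Ec_i\le h+4\lambda N+\Big(\lambda N-\frac{\mathbb E\Lambda}m\Big)\ln\frac1\delta+\frac{2Z}m+K_2,\tag{4}$$
where
$$Z=\sum_j\mathbb E\big[z_j\ln(z_j+1)\mathbf 1\{W_{jT}\le z_j\}\big].$$

If $B\le1$, then $Z\le(N/T)(B+B^2)\le2m\lambda N$, and (4) proves the lemma.

From now on let $B>1$ and $b=\lceil8B\rceil$. For $y>b$ we have $\mathbb P(z_j\ge y)\le(eB/y)^y\le2^{-y}$. Since $\sum_yy^22^{-y}=6$,
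$$Z\le\frac{6N}T+b\ln(b+1)\sum_j\mathbb P(W_{jT}\le b).\tag{5}$$

**Step 2: a small backlog forces lone jobs.** Put $M=\lceil B\ln^2(b+1)\rceil$ and $u=MT$. We claim that for $2u\le t\le N$,
$$\mathbb P(W_t\le b)\le\frac{\mathbb E\Lambda(t-2u,t]}{\max\{1,ab\}}+O\Big(\sqrt{B/M}\Big).\tag{6}$$

In the interval $(t-u,t]$, let $A$ count candidate arrivals, $G$ open slots and $J$ idle slots. Then
$$W_t=W_{t-u}+A-G+J.$$
Here $G$ is fixed, and $A$ is independent of $W_{t-u}$ and binomial with variance $MB(1-\lambda)$.

If $W_t\le b$ and $J\le b$, then $A$ lies in a set of $2b+1$ integers determined by $W_{t-u}$. Each value of a binomial variable with variance $v$ has probability $O(v^{-1/2})$. This event therefore has probability $O(b/\sqrt{MB})=O(\sqrt{B/M})$.

It remains to bound $\mathbb P(J>b)$, which we do in two ways. First, suppose $J\ge1$ and some candidate job arrives in $(t-2u,t-u]$. The backlog then empties after this arrival, so a lone job is served in $(t-2u,t]$. Thus
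$$\mathbb P(J>b)\le\mathbb E\Lambda(t-2u,t]+e^{-MB},$$
and $e^{-MB}\le\sqrt{B/M}$.

Second, consider an open slot that begins with no backlog. It is idle with probability $(1-\lambda)^m$. It serves a lone job with probability $m\lambda(1-\lambda)^{m-1}$, which is at least $a$ times as large. So $a\,\mathbb EJ\le\mathbb E\Lambda(t-u,t]$, and Markov's inequality gives
$$\mathbb P(J>b)\le\frac{\mathbb E\Lambda(t-u,t]}{ab}.$$
The two bounds prove (6).

**Step 3: the savings cover the cost.** Sum (6) over $t=jT$, bounding the terms with $j<2M$ by one. Each slot lies in at most $2M$ of the intervals $(jT-2u,jT]$. Substitute the result in (5), and use $\ln(b+1)\sqrt{B/M}\le1$ and $BN/T=m\lambda N$. This gives
$$\frac{2Z}m\le O(\lambda N)+F\,\frac{\mathbb E\Lambda}m+K_3,$$
where
$$F=\frac{4Mb\ln(b+1)}{\max\{1,ab\}}=O\big(\min\{B^2,T\}\ln^3(b+1)\big).$$

By (3), $B\le2\kappa/(\Gamma\ell^4)\le2L/\ell^4$. So $\ln(b+1)\le\ell$ for large $\kappa$. If $\Gamma=k/\sqrt L$, then $B\le2\sqrt L/\ell^4$. If $\Gamma=1/(\lambda L)$, then $T\le L/\ell^4$. In both cases $F=O(L/\ell)$.

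For large $\kappa$, therefore, $F\le L/2\le\ln(1/\delta)$. The total coefficient of $\mathbb E\Lambda$ in (4) is then at most zero, and the lemma follows. ∎

### B. Queueing Analysis of the Attack in Theorem 4.11

We use Kingman's bound [15]. If a random walk starts at zero and has i.i.d. steps with mean $-\mu<0$ and variance $v$, its supremum has expectation at most $v/(2\mu)$.

**Admissibility.** For $0\le t\le P$, let $G(t)$ count the gaps in the first $t$ slots of a period. Put $a'=a+w/P$ and $\varphi(t)=G(t)-a't$. For $t\le P_0$ we have $-2w-1\le\varphi(t)\le0$. In the last $4w$ slots, $\varphi$ increases by at most $4w$. Hence $-3w\le\varphi\le4w$. Moreover,
$$\varphi(P)\ge(aP_0-w-1)+4w-aP-w\ge2w-5\ge0.$$
The attacker's rate is therefore
$$(m-1)\lambda+1-G(P)/P\le1-\lambda-w/P,$$
so the attack is admissible.

**Proof of (i).** By the bounds on $\varphi$, any $u$ consecutive slots contain at least $a'u-7w$ gaps. Let $W_t$ now be the total backlog after slot $t$. Under every WC scheduler,
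$$W_t=\max_{0\le u\le t}\big(\text{crowd arrivals in }(t-u,t]-\text{gaps in }(t-u,t]\big).$$
This is stochastically at most $7w$ plus the supremum of a walk with steps $\mathrm{Binomial}(m,\lambda)-a'$. These steps have mean $-w/P$ and variance at most $a$. Kingman's bound gives
$$\mathbb EW_t\le7w+\frac{aP}{2w}\le8w.$$
At most $W_t+1$ jobs are present in slot $t$, which proves (i).

**Proof of (ii).** First consider services of a crowd job that is the only job present. Such a service occurs in a gap and leaves the system empty.

If it occurs at position $t\le P_0$ of a period, then at most $G(t)\le at-w$ crowd jobs have arrived in that period. By the Chernoff bound, this has probability at most $e^{-w^2/(2at)}\le1/L$. There are at most $L$ gaps among these positions, so they contribute at most one service per period in expectation.

In the last $4w$ slots of a period, each such service after the first needs a new crowd arrival. These slots contribute at most $1+4aw\le5$ in expectation.

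In every other unexposed crowd service, a later job of the same port is present. So at least one of the following holds for the served job.

- Its sojourn exceeds $wP$. By (i), the expected number of such jobs served by slot $n$ is at most $9wn/(wP)=9n/P$.
- Its port receives another job within $wP$ slots of its arrival. The expected number of such jobs is at most
$$an\cdot\lambda wP=\frac nP\cdot\frac{(aP)^2w}m\le\frac nP$$
for large $\kappa$, since $m\ge\kappa/(2w)$ and $aP\le L+4$.

The total is at most $(1+5+9+1)n/P=16n/P$. ∎
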